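# MULTIPLE HYPOTHESIS TESTING BY FINITE AUTOMATA WITHOUT RANDOMIZATION

Claude

*Autonomous unpublished manuscript*

Yakowitz showed that $M$ simple hypotheses with unbounded log-likelihood ratios can be tested with arbitrarily small error by randomized automata having $M$ states, and sequentially with $2M$ states. We ask what remains of this without randomization, for hypotheses having the same null sets. For two hypotheses the least number of states is found exactly: it is one more than a quantity we call the order of the pair. For $M$ hypotheses we prove a lower bound in terms of the smallest order, and give examples attaining it. Any $M\ge2$ Poisson laws need exactly $M+1$ states, and exactly $2M$ in the sequential problem. For geometric laws no bounded number of states suffices. For a gamma family discretized on a geometric grid, bounded memory suffices if and only if the ratio of the grid is an algebraic number.

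*Key words and phrases.* Multiple hypothesis testing, deterministic finite automata, randomization, exponential families.

## 1. Introduction and preliminaries

This paper continues the study, begun by Hellman and Cover [6] and extended to several hypotheses by Yakowitz [12], of tests whose error can be made arbitrarily small while their memory stays fixed. Let $\mathscr P=\{P_1,\dots,P_M\}$, $M\ge2$, be distinct probabilities on a measurable space $(\mathscr X,\mathscr A)$. *Throughout, they are assumed to have the same null sets.*

A finite automaton (FA) consists of a finite set $S$, a measurable map $f:S\times\mathscr X\to S$, and a partition $S_1,\dots,S_M$ of $S$. It reads independent observations with a common law in $\mathscr P$, moves from $s$ to $f(s,x)$ on reading $x$, and declares $P_j$ while in $S_j$. It has no other source of randomness.

As in [12], each $P_j$ is required to induce a unique invariant distribution $\pi_j$, and the *probability of error* is $\max_j\{1-\pi_j(S_j)\}$. The transient states are the same under all hypotheses. We may therefore delete them and take the chain to be irreducible.

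Let $N(\mathscr P)$ be the least $n$ such that FA's with at most $n$ states achieve arbitrarily small probability of error, with $N(\mathscr P)=\infty$ if there is no such $n$. Our results about this number rest on the following notion.

DEFINITION. The *order* $r(P,Q)$ is the least $r\ge1$ such that for every $\varepsilon>0$ there are non-null events $A_1,\dots,A_r,B_1,\dots,B_r$ with

$$\prod_{l=1}^r\frac{P(B_l)}{P(A_l)}<\varepsilon,\qquad \prod_{l=1}^r\frac{Q(B_l)}{Q(A_l)}>\frac1\varepsilon. \tag{1}$$

If there is no such $r$, the order is infinite.

Assumption 1 of [12] implies that every pair has order one, and Theorem 1 of [12] concludes from that assumption that $M$ states suffice. In Section 2 we prove that $N(\{P,Q\})=r(P,Q)+1$. We also prove that $M$ hypotheses whose orders are all at least $r$ need more than $Mr/2$ states, with a precise bound that is attained for every $M$ and $r$.

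Yakowitz lists six Koopman (exponential) families for which $M$ states suffice when randomization is allowed. Without it, they fall into three classes. The normal, gamma, Rayleigh and lognormal families still need only $M$ states. Poisson laws need exactly $M+1$. Geometric laws need a number of states of order $\log(1/\varepsilon)$ to reach error $\varepsilon$. The last two facts are instances of a dichotomy proved in Section 3.

Section 4 shows that the $2M$ states of Yakowitz's sequential test are exactly what a deterministic test of Poisson laws requires. Section 5 treats two families with thin tails, for which the order is decided by arithmetic.

We briefly review earlier work; [2] is a recent survey. Hellman and Cover [6] found the optimal error of randomized $n$-state tests of two hypotheses. In [7] they showed that for each $n$ some problem is easy for a randomized two-state automaton and hard for every deterministic $n$-state one. There the problem changes with $n$. For a fixed problem with bounded log-likelihood ratio, Hellman's result [5] shows that a constant factor in the number of states makes up for the loss of randomization. Berg, Ordentlich and Shayevitz [1] proved, for Bernoulli laws, that this factor is not uniformly bounded. Their lower bound depends on the smallest probability of an input symbol, and gives nothing when there are infinitely many symbols. Our geometric example is a single problem for which no factor is enough. The count $M+1$ also occurs in Koplowitz [8], but for time-varying automata, which are a different model.

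Three ideas are borrowed. Birth-and-death chains as testers come from [6]. Attaching a new hypothesis at the state it visits most comes from [12]. Leighton and Rivest [9] used the Markov chain tree formula to prove lower bounds on memory.

## 2. The number of states

Consider a finite Markov chain with transition probabilities $p(u,v)$. A *forest with root set* $W$ gives each state outside $W$ one outgoing edge, in such a way that following edges always leads to $W$. Its weight is the product of the probabilities of its edges. The following formulas are classical; see [10].

LEMMA 1. (a) *In an irreducible chain, $\pi(s)$ is proportional to the total weight of the forests with root set $\{s\}$.*

(b) *Suppose $W$ is accessible from every state, and put $U=S\setminus W$. For $v,s\in U$, let $G_U(v,s)$ be the expected number of visits to $s$ before leaving $U$, starting from $v$. Then $G_U(v,s)$ is the total weight of the forests with root set $W\cup\{s\}$ in which $v$ leads to $s$, divided by the total weight of the forests with root set $W$.*

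By a *quotient of degree* $d$ we mean a ratio of two nonempty sums, each term of which is a product of $d$ positive transition probabilities. The ratio of quotients of degrees $l$ and $m$ is a quotient of degree $l+m$.

LEMMA 2. *Suppose that, along a sequence of FA's, quotients of degree $d$ with boundedly many terms tend to $\infty$ under $P$ and to $0$ under $Q$. Then $r(P,Q)\le d$.*

PROOF. Each transition probability is the probability of an event $\{x:f(u,x)=v\}$. Let $A_1,\dots,A_d$ be the events in the term of the numerator that is largest under $P$. Let $B_1,\dots,B_d$ be the events in the term of the denominator that is largest under $Q$. For any given $\varepsilon$, these eventually satisfy (1). ∎

LEMMA 3. *If $r(P,Q)\le r<\infty$ and $\varepsilon>0$, there are non-null events $A_1,\dots,A_d,B_1,\dots,B_d$, $1\le d\le r$, such that every $A_l$ is disjoint from every $B_m$, and the products $\rho_l(P)=\prod_{i\le l}P(B_i)/P(A_i)$ satisfy*

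$$\rho_l(P)<\varepsilon\quad(1\le l\le d),\qquad \rho_d(Q)>1/\varepsilon. \tag{2}$$

PROOF. Take events satisfying (1) with a small number $\delta$ in place of $\varepsilon$. They generate a partition with at most $4^r$ cells. Replace each $A_l$ by the cell in it of greatest $P$-probability, and each $B_l$ by the cell in it of greatest $Q$-probability. Then (1) holds with $\delta'=4^{r^2}\delta$.

Cancel cells occurring on both sides. If $\delta'<1$, some number $d\ge1$ of cells remains on each side, and these have the required disjointness. Arrange the pairs so that $P(B_l)/P(A_l)$ is nondecreasing. Then

$$\rho_l(P)\le\rho_d(P)^{l/d}<(\delta')^{1/r},$$

and (2) follows for small $\delta$. ∎

THEOREM 1. *Let $r$ and $R$ be the smallest and largest of the orders $r(P_i,P_j)$, $i\ne j$. Then $N(\mathscr P)$ is finite if and only if $R$ is finite, and in that case*

$$\max\Big\{R+1,\ (M-1)\Big\lceil\frac r2\Big\rceil+\Big\lfloor\frac r2\Big\rfloor+1\Big\}\le N(\mathscr P)\le(M-1)R+1. \tag{3}$$

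*In particular, $N(\{P,Q\})=r(P,Q)+1$.*

PROOF. We begin with the lower bounds. Take a sequence of irreducible $n$-state FA's whose errors tend to zero. Passing to a subsequence, we may fix the partition, and states $s_j\in S_j$ with $\pi_j(s_j)\ge1/n$. Then $\pi_i(s_j)\to0$ for $i\ne j$.

For a proper subset $U$ of $S$ containing $s_j$, the balance equations on $U$ give, under every hypothesis,

$$\pi(s_j)=\sum_{u\notin U}\pi(u)H_j(u,U),\qquad H_j(u,U)=\sum_{v\in U}p(u,v)G_U(v,s_j). \tag{4}$$

By Lemma 1, each nonzero $H_j(u,U)$ is a quotient of degree $|U|$, whose number of terms is bounded in terms of $n$.

For each $j$ we list all the states in an order $u_j(0),\dots,u_j(n-1)$, as follows. Put $u_j(0)=s_j$ and $H_{j0}=1$. Given $U=\{u_j(0),\dots,u_j(m-1)\}$, let $u_j(m)$ be the state giving the largest term of (4) *under $P_j$*, and put $H_{jm}=H_j(u_j(m),U)$. Along a further subsequence the lists are fixed. By (4),

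$$\pi_i(s_j)\ge\pi_i(u_j(m))\,H_{jm}(P_i)\quad\text{for all }i,$$

$$\pi_j(s_j)\le n\,\pi_j(u_j(m))\,H_{jm}(P_j).$$

Suppose $u_i(l)=u_j(m)$ with $i\ne j$. Dividing these inequalities removes the probability of the common state, and gives

$$\frac{H_{il}(P_i)}{H_{jm}(P_i)}\ge\frac{\pi_i(s_i)}{n\,\pi_i(s_j)}\to\infty .$$

By symmetry the same ratio tends to zero under $P_j$. Lemma 2 now shows that

$$u_i(l)=u_j(m),\ i\ne j\quad\text{implies}\quad l+m\ge r(P_i,P_j). \tag{5}$$

Since $s_i=u_i(0)$ occurs somewhere in list $j$, (5) gives $n-1\ge R$. It also shows that the first $\lfloor r/2\rfloor+1$ states of list 1 and the first $\lceil r/2\rceil$ states of each other list are all distinct. This proves both lower bounds.

The upper bound is proved by induction on $M$, starting from one hypothesis and one state. Take a sequence of irreducible FA's for $P_1,\dots,P_{M-1}$ with $n\le(M-2)R+1$ states, a fixed partition, and errors tending to zero. Along a subsequence some fixed state $t$ has $\pi_M(t)\ge1/n$; say $t\in S_i$.

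Because the hypotheses have the same null sets, events whose probabilities tend to zero under one of them do so under all. We may therefore assume that each event $\{x:f(t,x)=u\}$, $u\ne t$, is of one of two kinds. Either it is *small*, meaning that its probability tends to zero under every $P_j$, or it has probability at least a fixed $c>0$ under every $P_j$.

Apply Lemma 3 to $(P_i,P_M)$. Since $P_i(B_1)<\varepsilon$, we have $P_j(B_1)\le c/2$ for all $j$ if $\varepsilon$ is small enough. Fix such an $\varepsilon$. Let $B$ be $B_1$ with the small events removed, so that $P_j(B)\to P_j(B_1)$.

Add states $z_1,\dots,z_d$, which form $S_M$, and write $z_0=t$. From $t$, move to $z_1$ on $B$, overriding the old rule. From $z_l$, $l\ge1$, move to $z_{l-1}$ on $A_l$, move to $z_{l+1}$ on $B_{l+1}$ if $l<d$, and otherwise stay.

Observed only on the old states, the new chain is the old one with its transitions from $t$ to other states multiplied by factors in $[1/2,1]$. By Lemma 1(a), its invariant distribution conditioned on the old states is within a factor 2 of the old one. Also, under $P_j$, the ratio of the invariant probabilities of $z_l$ and $t$ tends to $\rho_l(P_j)$.

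For $j\ne i,M$, the error under $P_j$ therefore tends to zero, because $\pi_j(t)\to0$. By (2), the upper limit of the error is at most $R\varepsilon$ under $P_i$ and at most $2n\varepsilon$ under $P_M$. As $\varepsilon$ may be taken arbitrarily small, $n+R$ states suffice. ∎

For nonatomic laws the observations can do the work of a randomizer, as in Dvoretzky, Wald and Wolfowitz [3]. The next statement is Yakowitz's result in that form.

COROLLARY. *If the hypotheses are nonatomic and every pair has an essentially unbounded log-likelihood ratio, then $N(\mathscr P)=M$.*

PROOF. Given a pair and $\varepsilon>0$, we may name its members $P,Q$ so that $0<P(B)<\varepsilon^2Q(B)$ for some $B$. By Lyapunov's theorem the range of $(P,Q)$ is convex, so some $A$ has $P(A)=Q(A)=\{P(B)Q(B)\}^{1/2}$. Thus every order is one. ∎

This covers the nonsingular normal, gamma, Rayleigh and lognormal families. Our discrete examples will all satisfy the following condition.

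ASSUMPTION S. The sample space is a sequence $x_0,x_1,\dots$ of points of positive probability, and there is a constant $C$ such that $P(\{x_k,x_{k+1},\dots\})\le CP(x_k)$ for all $k$ and all $P\in\mathscr P$.

LEMMA 4. *Under Assumption S, the order is unchanged if the events in (1) are required to be single points, and every order is at least 2.*

PROOF. Replacing an event by its first point changes its probability by a factor of at most $C$. Of two points, the earlier has at least $1/C$ times the probability of the later under every hypothesis. This excludes (1) for $r=1$ and $\varepsilon<1/C$. ∎

PROPOSITION 1. *For all $M\ge2$ and $r\ge1$ there is a family of $M$ hypotheses, all of whose pairs have order $r$, for which*

$$N(\mathscr P)=(M-1)\lceil r/2\rceil+\lfloor r/2\rfloor+1.$$

PROOF. The corollary covers $r=1$, so let $r\ge2$. Form a directed graph from $M$ arms, each a path of $\lfloor r/2\rfloor$ links from a base to a tip. Each link has an outward and an inward edge. If $r$ is even, identify the bases. If $r$ is odd, join them in a directed cycle, and count the cycle edge leaving a base as part of its arm. The graph has the stated number of vertices, and each arm has $r$ edges.

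Let $c_j$ be the vector, indexed by edges, that is $+1$ on the outward edges of arm $j$, $-1$ on its other edges, and zero elsewhere. For a chain on this graph with edge probabilities $p_e$, the invariant probability of tip $j$ is proportional to $\prod_ep_e^{c_j(e)}$.

Choose positive numbers $\gamma_e$, larger on inward than on outward edges, with $c_1\cdot\gamma=\dots=c_M\cdot\gamma$. By avoiding countably many hyperplanes in this subspace, we may arrange that the only integer vectors orthogonal to $\gamma$ are of the form $\sum\lambda_jc_j$ with $\sum\lambda_j=0$. Every nonzero such vector has $\ell_1$-norm at least $2r$. In particular, the $\gamma_e$ are distinct.

The sample space consists of a point $o$ and the pairs $(\nu,e)$, $\nu\ge\nu_0$, with $\nu_0$ large. Put $P_j(\nu,e)=\exp(-\nu!\,\gamma_e)$, multiplied by $\nu$ if $e$ is the first outward edge of arm $j$. Give the remaining mass to $o$. Assumption S holds when $o$ comes first and the other points are ordered by $\nu$ and then by $\gamma_e$.

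Consider the FA that follows edge $e$ on reading $(\nu,e)$ and otherwise stays. As $\nu\to\infty$, its invariant distribution concentrates on the tips. Under $P_j$, tip $j$ has $\nu$ times the probability of each other tip. So the error tends to zero. The ratio of two tip probabilities is a quotient of degree $r$, so all orders are at most $r$.

Suppose some order were less than $r$. Take a sequence of solutions of (1) in single points, with $\varepsilon\to0$, and cancel points occurring on both sides. The largest remaining index $\nu$ tends to infinity. Let $c\ne0$ be the vector of signed multiplicities of the points $(\nu,e)$. Its norm is less than $2r$, so $c\cdot\gamma$ is bounded away from zero. The logarithm of the product in (1) is $-\nu!\,(c\cdot\gamma+o(1))$ under both hypotheses. The two logarithms then have the same sign, which contradicts (1). Thus every order is $r$, and Theorem 1 completes the proof. ∎

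## 3. Koopman families on the integers

In this section

$$P_\theta(k)\propto\exp\{\theta k-\varphi(k)\},\qquad k=0,1,2,\dots,$$

and $\Delta\varphi(k)=\varphi(k+1)-\varphi(k)$. Call the family *regular* if $\Delta\varphi(k)$ tends to a limit $\sigma\in(-\infty,\infty]$ and $\Delta\varphi(k+1)-\Delta\varphi(k)\to0$. Call a regular family *nearly geometric* if $\sigma<\infty$ and $\varphi(k)-\sigma k$ is bounded.

The Poisson family, with $\varphi(k)=\log k!$, is regular and not nearly geometric. So is each negative binomial family with a fixed index other than one. The geometric family has $\varphi=0$.

Let $\mathscr P$ consist of members of a regular family with distinct parameters $\theta_1,\dots,\theta_M<\sigma$. The ratios $P_\theta(k+1)/P_\theta(k)$ have a limit less than one, so Assumption S holds.

LEMMA 5. *If the family is regular and not nearly geometric, there is a constant $C_0$ with the following property. Given $\varepsilon>0$ and affine functions $\ell_1,\dots,\ell_M$ with integer slopes, there are distinct points $a_1,\dots,a_M$, points $b_j>a_j$, and a function $w$ such that the ratios $\eta_j(\theta)=P_\theta(b_j)/P_\theta(a_j)$ satisfy*

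$$\eta_j(\theta)<\varepsilon,\qquad |\log\eta_j(\theta)-w(\theta)-\ell_j(\theta)|\le C_0$$

*for all $j$ and all $\theta\in\{\theta_1,\dots,\theta_M\}$.*

PROOF. Write $\ell_j(\theta)=\theta D_j-E_j$. For an integer $d$ making all $d_j=d+D_j$ positive, put $b_j=a_j+d_j$ and $F_j(a)=\varphi(a+d_j)-\varphi(a)$. Then $\log\eta_j(\theta)=\theta d_j-F_j(a_j)$. It suffices to find $d$, a number $g$, and distinct $a_j$ such that

$$|F_j(a_j)-g-E_j|\le C_0, \tag{6}$$

with $w(\theta)=\theta d-g$ as negative as we please at $\theta_1,\dots,\theta_M$.

Suppose $\sigma=\infty$, and fix $d$. As $a\to\infty$, $F_j(a)$ tends to infinity and its increments tend to zero. For large $g$, (6) holds with $C_0=M$ at the first $a$ for which $F_j(a)\ge g+E_j$, and at the next $M-1$ integers. We may choose distinct $a_j$ among these.

Suppose $\sigma<\infty$. The function $\psi(k)=\varphi(k)-\varphi(0)-\sigma k$ is unbounded, and its increments tend to zero. Let $c$ bound their absolute values. The sequence

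$$F_j(a)-\sigma d_j=\psi(a+d_j)-\psi(a),\qquad a=0,1,\dots,$$

starts at $\psi(d_j)$, tends to zero, and has steps of size at most $2c$.

Let $d\to\infty$ in such a way that $|\psi(d)|\to\infty$, and put $g=\sigma d+\psi(d)/2$. The value this sequence must approximate in (6) is $\psi(d)/2+E_j-\sigma D_j$. Since $|\psi(d_j)-\psi(d)|\le c|D_j|$, that value eventually lies strictly between $0$ and $\psi(d_j)$. Hence (6) holds at $M$ consecutive integers with $C_0=2cM$. Finally, $w(\theta)=(\theta-\sigma)d+o(d)\to-\infty$. ∎

We shall apply the lemma with the functions $L_j(\theta)=\lfloor2\Lambda\theta_j\rfloor\theta-\Lambda\theta_j^2$. For $i\ne j$ they satisfy

$$L_j(\theta_j)-L_i(\theta_j)=\Lambda(\theta_i-\theta_j)^2+O(1)\to\infty\qquad(\Lambda\to\infty). \tag{7}$$

THEOREM 2. *Let $\mathscr P$ consist of $M\ge2$ members of a regular family, with parameters less than $\sigma$.*

(a) *If the family is not nearly geometric, then $N(\mathscr P)=M+1$.*

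(b) *If it is nearly geometric, then $N(\mathscr P)=\infty$. More precisely, for small $\varepsilon$ the least number of states giving error at most $\varepsilon$ lies between two positive multiples of $\log(1/\varepsilon)$, with constants depending on $\mathscr P$.*

PROOF. (a) Lemma 4 and Theorem 1 give $N(\mathscr P)\ge M+1$. For the converse, apply Lemma 5 with $\ell_j=-L_j$. Use states $0,1,\dots,M$, with $j\in S_j$ and $0$ assigned arbitrarily. Move from $0$ to $j$ on reading $a_j$, move from $j$ to $0$ on reading $b_j$, and otherwise stay.

Then $\pi(j)/\pi(0)=1/\eta_j(\theta)$. Thus $\pi(0)<\varepsilon$, and $\pi(1),\dots,\pi(M)$ are proportional to $\exp L_1(\theta),\dots,\exp L_M(\theta)$ up to factors $e^{\pm C_0}$. By (7) the error can be made arbitrarily small.

(b) Put $q=e^{\theta-\sigma}<1$. For nonempty $A$, $P_\theta(A)$ is within a constant factor of $q^{\min A}$. In an irreducible $n$-state FA, give each possible transition $u\to v$ the label $\min\{k:f(u,k)=v\}$. Different edges from the same state have different labels.

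Let $k(T)$ be the sum of the labels of a forest $T$, and let $\kappa_s$ be its minimum over forests with root set $\{s\}$. We claim that

$$q^{\kappa_s}\le\sum_Tq^{k(T)}\le q^{\kappa_s}\{q(1-q)\}^{-2n}, \tag{8}$$

where the sum is over those forests. The first inequality is immediate.

For the second we use Fulkerson's optimum arborescence theorem ([4]; see [11], Chapter 52). It provides a family $\mathscr L$ of nonempty subsets of $S\setminus\{s\}$, any two nested or disjoint, and positive integers $y_L$ with sum $\kappa_s$, such that the label of each edge is at least the sum of $y_L$ over the sets $L$ that the edge leaves. Such a family has fewer than $2n$ members.

Suppose the edge of $T$ from $u$ leaves $h_u$ of these sets, and its label exceeds the corresponding sum by $g_u\ge0$. The sets it leaves are the $h_u$ smallest ones containing $u$. So $(g_u,h_u)$ determines the label, and hence the edge. Each $L$ is left by some number $m_L\ge1$ of edges of $T$, and

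$$k(T)-\kappa_s=\sum_ug_u+\sum_Ly_L(m_L-1)\ge\sum_u(g_u+h_u)-2n.$$

Summing over all nonnegative integers $g_u,h_u$ proves (8).

Now choose $s$ to minimize $\kappa_s$. This choice does not depend on $\theta$. By (8) and Lemma 1(a), $\pi_j(s)\ge C_1^{-n}$ for every $j$, where $C_1$ depends only on $\mathscr P$. The decision at $s$ is wrong under some hypothesis, so the error is at least $C_1^{-n}$.

For the upper bound we use runs, a standard device in this subject. Fix a finite partition of the integers on which the $M$ laws differ. Fix also a block length such that a vote computed from one quantized block is correct with probability at least $2/3$ under each hypothesis. Group the blocks into rounds of $m$, and replace the stored decision by the result of a round whenever that round is unanimous. This takes $O(m)$ states.

If a vote equals $i$ with probability $v_i$, then in equilibrium the stored decision equals $i$ with probability proportional to $v_i^m$. The error is therefore at most $(1/3)^m/(2/3)^m=2^{-m}$. ∎

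## 4. Sequential analysis without randomization

A *sequential* FA has an initial state and $M$ absorbing states $q_1,\dots,q_M$, one of which it enters with probability one. Its probability of error is the largest, over $j$, of the probability under $P_j$ of ending elsewhere than at $q_j$. Let $N^*(\mathscr P)$ be the least total number of states with which this error can be made arbitrarily small. For unbounded log-likelihood ratios, Theorem 2 of [12] achieves this with $2M$ states, using randomization.

THEOREM 3. (a) *$N^*(\mathscr P)\ge M+R$, where $R$ is the largest order. Equality holds when $M=2$.*

(b) *Under Assumption S, $N^*(\mathscr P)\ge2M$.*

(c) *In the setting of Theorem 2, $N^*(\mathscr P)$ is $2M$ if the family is not nearly geometric, and is infinite if it is.*

PROOF. Let $U$ be the set of nonabsorbing states. If the error is less than one, the initial state $v$ lies in $U$. The probability of ending at $q_j$ is

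$$\sum_{s\in U}G_U(v,s)\,p(s,q_j). \tag{9}$$

(a) By Lemma 1(b), the expressions (9) have a common denominator and numerators of degree $|U|$. The ratio of those for $q_i$ and $q_j$ is thus a quotient of degree $|U|$. As the error tends to zero, it tends to infinity under $P_i$ and to zero under $P_j$. Lemma 2 gives $|U|\ge R$.

For $M=2$, apply Lemma 3 to $(P_1,P_2)$. Use states $0,\dots,d+1$, start at 1, and put $q_2=0$, $q_1=d+1$. From $l$, $1\le l\le d$, move right on $A_l$ and left on $B_l$, and otherwise stay. By the gambler's ruin formula, the probability of ending at $q_1$ is $(1+\sum_l\rho_l)^{-1}$. By (2) the error is at most $d\varepsilon$.

(b) Suppose $|U|<M$ and the error is $\varepsilon<1$. For each $j$, some state contributes at least $(1-\varepsilon)/M$ to (9) under $P_j$. Two indices $i\ne j$ must share such a state $s$.

Name them so that the first sample point leading from $s$ to $q_i$ precedes the first one leading from $s$ to $q_j$. Then $p(s,q_i)\ge p(s,q_j)/C$ under $P_j$. Hence $\varepsilon\ge(1-\varepsilon)/(CM)$, and the error is bounded away from zero.

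(c) In the nearly geometric case $R=\infty$ by Theorems 1 and 2, so (a) applies. Otherwise apply Lemma 5 with $\ell_j=L_j$ and $\varepsilon=1$. Arrange nonabsorbing states $1,\dots,M$ in a cycle and start at 1. From $j$, move to the next state on reading $a_j$, move to $q_j$ on reading $b_j$, and otherwise stay.

The probability of ending at $q_j$ is proportional to $\eta_j\prod_{l\le j}(1+\eta_l)^{-1}$. The product lies in $[2^{-M},1]$, so by (7) the error tends to zero as $\Lambda\to\infty$. Part (b) gives the matching lower bound. ∎

With randomization, one nonabsorbing state suffices for these families. Put $k_j=k+\lfloor2\Lambda\theta_j\rfloor$, with $k$ large enough to make these nonnegative. On reading $k_j$, stop at $q_j$ with probability proportional to $\exp\{\varphi(k_j)-\Lambda\theta_j^2\}$. The terminal probabilities are then proportional to $\exp L_j(\theta)$. For Poisson laws, therefore, randomization saves exactly one state in the problem of Section 3 and exactly $M-1$ states in the sequential problem.

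## 5. Thin tails and arithmetic

We now consider families $P_\theta(x_k)\propto\exp\{\theta x_k-\varphi(x_k)\}$, $\theta\in\mathbb R$, on points $x_k\in[k,k+1)$, where $\varphi'(x)\to\infty$. Every finite subfamily satisfies Assumption S. All log-likelihood ratios are unbounded, so $M$ states suffice with randomization.

For sample points $a_1,\dots,a_r,b_1,\dots,b_r$, put

$$D=\sum_l(b_l-a_l),\qquad E=\sum_l\{\varphi(b_l)-\varphi(a_l)\}.$$

Let $\theta<\theta'$. By Lemma 4, $r(P_\theta,P_{\theta'})\le r$ if and only if, along some sequence of choices of these points,

$$\theta D-E\to-\infty,\qquad\theta'D-E\to+\infty. \tag{10}$$

Condition (10) forces $D\to\infty$ and $E=O(D)$. Conversely, it holds if $D\to\infty$ and $E/D$ stays in a compact subinterval of $(\theta,\theta')$.

Our first example gives mass proportional to $y^se^{-y}$ to the points $y=1,\beta,\beta^2,\dots$. It is a discrete form of the gamma family with unknown shape $s$.

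THEOREM 4. *Let $\beta>1$, $x_k=k$ and $\varphi(x)=\beta^x$. For any $M\ge2$ members of this family, $N(\mathscr P)$ is finite if and only if $\beta$ is algebraic. If $\beta$ is an integer and $\theta<0<\theta'$, then $N(\{P_\theta,P_{\theta'}\})=\beta+1$.*

PROOF. Suppose (10) holds. Collecting equal points, write $E=\sum_{i=1}^mc_i\beta^{k_i}$, where $k_1>\dots>k_m$ and the $c_i$ are nonzero integers of absolute value at most $r$. Along a subsequence, $m$ and the $c_i$ are fixed, and each $k_1-k_i$ is either constant or tends to infinity.

Since $D\to\infty$, we have $k_1\to\infty$. Since $E=O(k_1)$, we have $E\beta^{-k_1}\to0$. The terms with $k_1-k_i$ constant must therefore sum to zero. Thus $\beta$ is a root of an integer polynomial whose constant term is one of the $c_i$, and so it is algebraic. If $\beta$ is an integer, it divides that $c_i$, whence $r\ge\beta$.

Conversely, let $\sum m_iz^i$ be an irreducible integer polynomial vanishing at $\beta$. It does not vanish at 1, so we may assume $\mu=\sum m_i>0$. Fix $t\in(\theta,\theta')$ and a small $\delta>0$. For large $k$, choose $l$ with $\beta^l\le\delta k<\beta^{l+1}$, and let $u$ be an integer nearest to $t\mu k/\beta^l$. Then $u$ is bounded and $l=O(\log k)$.

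Give the point $k+i$ the signed multiplicity $m_i$, the point $l$ the multiplicity $u$, and the point $0$ the multiplicity $-\mu-u$. These are bounded and sum to zero. After padding with equal points, they describe points $a_1,\dots,b_r$ with $r$ independent of $k$. We have

$$D=\mu k+O(\log k),\qquad|E-t\mu k|\le\delta k+O(1),$$

so (10) holds if $\delta$ is small. Every order is therefore finite.

Finally, let $\beta$ be an integer and $\theta<0<\theta'$. Take $r=\beta$, all $b_l=k$, $a_1=k+1$, and the other $a_l=0$. Then $D=(\beta-1)k-1$ and $E=1-\beta$, so (10) holds. The order is exactly $\beta$, and Theorem 1 gives all the assertions. ∎

When the points have no arithmetic structure, the order is determined by the thickness of the tail.

THEOREM 5. *Let $p>1$ and $\varphi(x)=x^p$, and let the points $x_k$ be chosen independently and uniformly in $[k,k+1)$. For almost every such choice, every pair of distinct members of the family has order*

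$$\max\{2,\lceil(p-1)/2\rceil\}.$$

*Hence any two of them need exactly $\max\{3,\lceil(p+1)/2\rceil\}$ states.*

PROOF. Every order is at least 2 by Lemma 4. Suppose $2r+1<p$. If (10) holds for some $\theta<\theta'$, there are $m\le2r$, nonzero integers $c_1,\dots,c_m$ and an integer $C$ such that

$$\Big|\sum_{i=1}^mc_ix_{k_i}^p\Big|\le Ck_1 \tag{11}$$

has infinitely many solutions $k_1>\dots>k_m$.

Fix $m$, the $c_i$ and $C$, and count the solutions with $K\le k_1<2K$. There are $O(K^{m-1})$ choices of $k_2,\dots,k_m$. Given these and their points, (11) confines $x_{k_1}$ to an interval of length $O(K^{2-p})$. The expected number of solutions is therefore $O(K^{2r+1-p})$, which is summable over $K=1,2,4,\dots$. There are only countably many choices of $m$, $c_i$ and $C$. So almost surely no pair has order at most $r$.

Now suppose $r\ge2$ and $2r+1\ge p$. Put $m=2r$, with $c_i=1$ for $i\le r$ and $c_i=-1$ for $i>r$. For $y\in(0,\infty)^m$ write $D(y)=\sum c_iy_i$ and $E(y)=\sum c_iy_i^p$.

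There is a point $\xi$ with distinct coordinates such that $E(\xi)=0<D(\xi)$. Indeed, let the first $r$ coordinates equal 1, and let the others be unequal with $p$th powers summing to $r$. Strict convexity gives $D>0$, and a small perturbation within $\{E=0\}$ makes the coordinates distinct. Choose disjoint compact intervals $J_i\subset(0,\infty)$, with $\xi_i$ interior to $J_i$, such that $D\ge\delta>0$ on their product.

Fix rationals $t<t'$. Let $Z_K$ count the tuples $(k_1,\dots,k_m)$ for which $(x_{k_1},\dots,x_{k_m})$ lies in

$$\Omega_K=\Big\{y\in\prod_iKJ_i:\ tD(y)\le E(y)\le t'D(y)\Big\}.$$

For large $K$ the index ranges belonging to different $i$ are disjoint, so $\mathbb EZ_K$ is the volume of $\Omega_K$.

On $\prod KJ_i$, the functions $E-tD$ and $E-t'D$ are monotone in each coordinate, with derivative of exact order $K^{p-1}$. They differ by a quantity of exact order $K$. Hence every section of $\Omega_K$ parallel to a coordinate axis has length $O(K^{2-p})$.

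If $(y_2,\dots,y_m)/K$ lies in a small fixed neighborhood of $(\xi_2,\dots,\xi_m)$, both functions change sign as $y_1$ crosses $KJ_1$. The corresponding section then has length of exact order $K^{2-p}$. Consequently, for some $c>0$,

$$\mathbb EZ_K\ge cK^{m+1-p}\ge c.$$

Condition on the points of one counted tuple. By the bound on sections, the expected number of counted tuples that differ from it in a specified set of $h\ge1$ positions is $O(K^{h-1}K^{2-p})$. This is $O(K^{m+1-p})$, so

$$\mathbb EZ_K^2\le\mathbb EZ_K\,\{1+O(K^{m+1-p})\}=O\big((\mathbb EZ_K)^2\big).$$

By the Cauchy–Schwarz inequality, $\Pr[Z_K>0]$ is bounded away from zero.

Along a sufficiently fast geometric sequence of values of $K$, these events involve disjoint sets of points and are independent. Almost surely infinitely many of them occur, for every rational pair $t<t'$. Taking $\theta<t<t'<\theta'$ gives (10). ∎

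Some questions remain. When all pairs have the same order, as in Theorem 5, the bounds (3) determine $N(\mathscr P)$ within a factor of two. We have not found its exact value for those families when $M\ge3$. Nor have we shown that the upper bound in (3) is attained when $M\ge3$ and $R\ge2$. Finally, Theorem 5 does not cover the particular choice $x_k=k$, for which (10) becomes a question about nearly equal sums of $p$th powers of integers.

## REFERENCES

[1] Berg, T., Ordentlich, O. and Shayevitz, O. (2020). Binary hypothesis testing with deterministic finite-memory decision rules. arXiv:2005.07445.

[2] Berg, T., Ordentlich, O. and Shayevitz, O. (2023). Statistical inference with limited memory: a survey. arXiv:2312.15225.

[3] Dvoretzky, A., Wald, A. and Wolfowitz, J. (1951). Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. *Ann. Math. Statist.* **22** 1–21.

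[4] Fulkerson, D. R. (1974). Packing rooted directed cuts in a weighted directed graph. *Math. Programming* **6** 1–13.

[5] Hellman, M. E. (1972). The effects of randomization on finite-memory decision schemes. *IEEE Trans. Information Theory* **IT-18** 499–502.

[6] Hellman, M. E. and Cover, T. M. (1970). Learning with finite memory. *Ann. Math. Statist.* **41** 765–782.

[7] Hellman, M. E. and Cover, T. M. (1971). On memory saved by randomization. *Ann. Math. Statist.* **42** 1075–1078.

[8] Koplowitz, J. (1975). Necessary and sufficient memory size for $m$-hypothesis testing. *IEEE Trans. Information Theory* **IT-21** 44–46.

[9] Leighton, F. T. and Rivest, R. L. (1986). Estimating a probability using finite memory. *IEEE Trans. Information Theory* **IT-32** 733–742.

[10] Pitman, J. and Tang, W. (2018). Tree formulas, mean first passage times and Kemeny's constant of a Markov chain. *Bernoulli* **24** 1942–1972.

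[11] Schrijver, A. (2003). *Combinatorial Optimization: Polyhedra and Efficiency.* Springer, Berlin.

[12] Yakowitz, S. (1974). Multiple hypothesis testing by finite memory algorithms. *Ann. Statist.* **2** 323–336.
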